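# Two Dominant Spikes Suffice for Super-Resolution and Phase Retrieval on the Whole Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for recovering $r$ spikes from low-pass Fourier magnitudes usually confine the spikes to half of the period. We ask how much amplitude contrast can replace this guard band. We show that if the pairwise differences of the positions are distinct, it is enough that the two largest moduli each occur once. Every such signal on the whole circle is determined by $2r^2-2r+2$ magnitudes, whatever ties occur among the other amplitudes. In higher dimensions there is exactly one family of exceptions, which has four spikes. A single dominant spike, however strong, admits exceptions of arbitrarily large size. We also give an $O(r^2\log r)$ sorting algorithm that recovers the signal from noisy, unlabeled autocorrelation peaks, with a noise tolerance and an error bound that do not depend on $r$.

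## 1. Introduction

A detector that records only Fourier magnitudes observes the autocorrelation of an object. For point sources, the autocorrelation is a list of pairwise differences and pairwise products, with no indication of which pair produced which peak. Chen, Eldar and Goldsmith [1] compute this list by the matrix pencil method and then label it by sorting the peak heights. They assume distinct moduli, distinct differences, and positions in $[0,1/2)$. Their procedure enumerates compatible signals without deciding whether there is only one. They also note that sorting is sensitive to noise, and suggest estimating positions and amplitudes jointly.

The half-period assumption prevents differences from wrapping around. The uniqueness results of Ranieri et al. [2] and of Beinert and Plonka [3] are likewise results on the line. Crystals offer no such guard band, and periodic structures can be ambiguous [4]. For example, $\{0,1,3,9\}/13$ and $\{0,2,5,6\}/13$ are inequivalent, yet each has every nonzero multiple of $1/13$ as a difference exactly once.

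Bendory, Edidin and Mickelin [5, Cor. 3.3] obtain uniqueness on the circle, and for general orthogonal groups, when the support is collision-free and *all pairwise products* of the real amplitudes are distinct. Each peak then carries its own label. Engel [6] treats resolved peaks under nonpolar space-group symmetry. The periodic stability bounds of [7, 8] compare signals within a common support.

The sorting step of [1] orders peaks by height, and wrap-around does not disturb that order. This suggests a question: *how many amplitudes must be distinguishable before the guard band becomes unnecessary?*

In this paper, we show that two are enough. The result holds for every signal with distinct differences, including one whose remaining $r-2$ spikes are identical. We classify the exceptions in every dimension, show that "two" cannot in general be replaced by "one", and derive a stable sorting algorithm.

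## 2. Problem Formulation: 1-D Model

### 2.1 Continuous-Time Model

Let $\mathbb T=\mathbb R/\mathbb Z$ and $r\ge3$. Consider

$$x=\sum_{l=1}^r w_l\,\delta_{t_l},\qquad t_l\in\mathbb T,\quad w_l\in\mathbb C,\quad |w_1|\ge\dots\ge|w_r|>0 .$$

We observe the $m=2m_{\rm c}$ values

$$y[k]=\Big|\sum_{l=1}^r w_le^{-j2\pi kt_l}\Big|^2,\qquad -m_{\rm c}\le k<m_{\rm c}.$$

These are Fourier coefficients of the autocorrelation $R=\sum_{i,l}w_i\bar w_l\,\delta_{t_i-t_l}$. Its atoms away from the origin are called *peaks*, and $R(\tau)$ denotes the mass at $\tau$. Two signals are *equivalent* if they differ by a shift, a global phase and possibly a conjugate reflection.

### 2.2 Discrete-Time Model

A periodic signal of length $N$ corresponds to positions in $\frac1N\mathbb Z/\mathbb Z$. All results below therefore apply to DFT magnitudes without zero padding.

## 3. Methodology

We use two conditions:

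1. $|w_1|>|w_2|>|w_3|$;
2. the $r^2-r$ differences $t_i-t_l$, $i\ne l$, are distinct modulo 1.

**Theorem 1.** *Let $x$ satisfy Conditions 1 and 2, and let $m\ge2r^2-2r+2$. Every signal on $\mathbb T$ with at most $r$ spikes and the same measurements is equivalent to $x$.*

The proof first encodes two competing signals as subsets of an abelian group. It then examines the strongest peaks that the two subsets explain differently.

### 3.1 Step 1: Reducing the measurements to a pair of collision-free sets

A subset of an abelian group is *collision-free* if its ordered pairs of distinct elements have distinct differences. Equivalently, $v_1+v_2=v_3+v_4$ holds in it only when $\{v_1,v_2\}=\{v_3,v_4\}$ as multisets. Any other solution is a *collision*. In particular, no difference has order two.

Let $x'$, with amplitudes $w'_l$, be a competitor as in Theorem 1.

**Lemma 1.** *The signal $x'$ has the same autocorrelation as $x$, has $r$ spikes, satisfies Condition 2, and has the same moduli as $x$.*

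*Proof.* The difference of the two autocorrelations has at most $2r^2-2r+1$ atoms and $m$ consecutive vanishing Fourier coefficients. It is therefore zero, by the Vandermonde determinant. To produce $r^2-r$ peaks, $x'$ needs $r$ spikes with distinct differences.

For the moduli we use the power-sum identity behind [9]. With $S_n=\sum_l|w_l|^{2n}$,

$$R(0)=S_1,\qquad \sum_{\tau\neq0}|R(\tau)|^{2n}=S_n^2-S_{2n}.$$

Thus $S_1,S_2,S_4,\dots$ agree for the two signals. Cancel their common moduli. If any remained, the largest would dominate $S_{2^k}$ as $k\to\infty$, a contradiction. ∎

Normalize both signals so that the strongest spike is positive and lies at $0$. Attach each phase to its position by setting

$$X=\{(t_l,\tfrac1{2\pi}\arg w_l):1\le l\le r\}\subset\mathbb T\times\mathbb T,$$

and define $Y$ from $x'$ in the same way. These sets are collision-free, contain $0$, and have the same set $D$ of nonzero differences. To the element of $D$ at position $\tau$ assign the *level*

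$$\lambda=\log\big(|w_1|^2/|R(\tau)|\big).$$

Strong peaks thus have low levels. In both signals the strongest pair of peaks comes from spikes 1 and 2. After a conjugate reflection of $x'$ if necessary, the second spike is the same element $a$ of $X$ and $Y$.

### 3.2 Step 2: Identifying the two sets via their lowest levels

The argument is stated in a generality that will also cover noise. Let $X,Y$ be collision-free subsets of any abelian group, both containing $0$, with a common set $D$ of nonzero differences. Let $\lambda$ be an even function from $D$ to a totally ordered abelian group. Put

$$I=(X\cap Y)\setminus\{0\},\qquad J=(X\cap-Y)\setminus\{0\}.$$

Neither $X$ nor $Y$ contains both a nonzero element and its negative. We can therefore define $X^*$ and $Y^*$ by the disjoint unions

$$X=\{0\}\cup I\cup J\cup X^*,\qquad Y=\{0\}\cup I\cup(-J)\cup Y^*.$$

An *edge* is a two-element subset of $X$ or of $Y$, and its level is that of its difference. Every edge has a unique *partner* in the other set, with the same difference up to sign. We write $e\sim e'$ when $e\subset X$ and $e'\subset Y$ are partners. An edge through $0$ is a *spoke*.

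The edges of $X$ inside $I\cup\{0\}$ or $J\cup\{0\}$, together with their partners, are *fixed*. All other edges are *moved*. Two moved spokes are never partners.

**Proposition 1.** *Let $a\in I$ and $\alpha=\lambda(a)$. Assume that for some $\kappa$ with $0\le\kappa<\alpha$:*

- *(H1) $\lambda(v)>\alpha$ for all $v\in(X\cup Y)\setminus\{0,a\}$.*
- *(H2) For distinct nonzero $v,v'$, the level $\lambda(v-v')$ equals $\lambda(v)+\lambda(v')$ if $v,v'\in X$, and equals $\lambda(v)+\lambda(v')-\kappa$ if $v,v'\in Y$.*
- *(H3) Every nonempty set consisting of all but finitely many moved edges has an edge of least level.*

*Then either $X=Y$, or there is $b$ such that*

$$X=\{0,a,b,-a-b\},\qquad Y=\{0,a,-b,b-a\},\qquad 4a=4b=0. \tag{1}$$

*Proof.* Assume $X\ne Y$, so that moved edges exist.

**The lowest moved edges.** The spoke at a nonzero vertex is strictly lower than every other edge at that vertex. Some lowest moved edge is not a spoke, and any such edge must therefore avoid $X^*\cup Y^*$. It has the form $\{a,b\}\subset X$ or $\{a,-b\}\subset Y$, where $b$ has least level in $J$.

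Call this least level $\beta$, and let $J_0$ be the set of elements of $J$ attaining it. The lowest moved level is $\alpha+\beta-\kappa$. Hence every element of $X^*\cup Y^*$ has level at least $\alpha+\beta-\kappa>\beta$.

For $q\in J$, comparing differences gives

$$\begin{aligned}
\{0,v\}\sim\{a,-q\}&\ \Rightarrow\ v=-a-q,&\qquad \{a,v\}\sim\{a,-q\}&\ \Rightarrow\ v=2a+q,\\
\{a,q\}\sim\{0,v\}&\ \Rightarrow\ v=q-a,&\qquad \{a,q\}\sim\{a,v\}&\ \Rightarrow\ v=2a-q .
\end{aligned}\tag{2}$$

Indeed, the other choices of sign in the first row give the collisions $v+0=a+q$ and $v+q=0+0$. The second row is the same computation in $Y$. *Each of the four events in (2) occurs for at most one $q$*, because it prescribes a sum or a nonzero difference of two vertices.

Suppose $\kappa=0$. For each $b\in J_0$, one event in each row of (2) occurs, so $|J_0|\le2$. This leaves two patterns.

- **Pattern A:** $J_0=\{b\}$, with $c=-a-b\in X^*$ and $c'=b-a\in Y^*$.
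- **Pattern B:** $J_0=\{b_+,b_-\}$, where $b_\pm=u\pm a$, with $c=-u-2a\in X^*$ and $c'=u-2a\in Y^*$.

In both, $\lambda(c)=\lambda(c')=\alpha+\beta$. Pattern A uses up the two left-hand events of (2), and Pattern B uses up all four.

Suppose $\kappa>0$. By (H2), a fixed edge must be a spoke, so $I=\{a\}$ and $J=\{b\}$. The non-spoke edges of $X$ have level at least $\alpha+\beta$. Hence the partner of $\{a,-b\}$ is a spoke, and every element of $Y^*$ has level at least $\alpha+\beta$. All other non-spoke edges of $Y$ then lie strictly above $\alpha+\beta$, so the partner of $\{a,b\}$ is also a spoke. This is Pattern A, with $\lambda(c)=\alpha+\beta-\kappa$ and $\lambda(c')=\alpha+\beta$.

**The next level.** In each pattern we choose finite sets $X_0\subset X$ and $Y_0\subset Y$ containing the vertices found so far. They will contain the same elements of $I$, and corresponding elements of $J$ and $-J$. Their vertices and edges are *old*, and all others are *new*. A moved edge is *open* if it or its partner is new.

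If open edges exist, let $s$ be their least level, which exists by (H3). Every new moved edge of level $s$ has one of three types:

- **Type 0:** a spoke ending at a new vertex of $X^*$ or $Y^*$.
- **Type I:** $\{p,b\}\subset X$ or $\{p,-b\}\subset Y$, with $p\in I$ new and $b\in J_0$.
- **Type J:** $\{a,q\}\subset X$ or $\{a,-q\}\subset Y$, with $q\in J$ new.

This is because these are precisely the lowest moved edges at a given new vertex. Types I and J occur only when $\kappa=0$.

We will use the following fact in both patterns:

$$\text{the partner of a type J edge is neither a spoke nor of type I.}\tag{3}$$

A spoke is impossible because the left-hand events of (2) are used up. If $\{p,b\}\sim\{a,-q\}$, then $p-q=a+b$ or $p+q=b-a$. The left sides have level $\lambda(p)+\lambda(q)>\alpha+\beta$, while the right sides have level $\alpha+\beta$. Exchanging $X$ and $Y$ covers the remaining case.

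**Pattern A.** Take $X_0=\{0,a,b,c\}$ and $Y_0=\{0,a,-b,c'\}$, with two possible additions.

If $6a=0$ and $q_0=3a-b$ lies in $J\setminus\{b\}$, add $q_0$ to $X_0$ and $-q_0$ to $Y_0$. Then

$$\{a,q_0\}\sim\{a,c'\},\qquad\{a,c\}\sim\{a,-q_0\},\qquad\{c,q_0\}\sim\{c',-q_0\}.$$

If $6b=0$ and $p_0=3b-a$ lies in $I\setminus\{a\}$, add $p_0$ to both sets. Then

$$\{b,p_0\}\sim\{-b,c'\},\qquad\{b,c\}\sim\{-b,p_0\},\qquad\{c,p_0\}\sim\{c',p_0\}.$$

The only old edges that can be open are

$$\{a,c\},\ \{a,c'\}\ \text{ at level }2\alpha+\beta-\kappa,\qquad \{b,c\},\ \{-b,c'\}\ \text{ at level }\alpha+2\beta-\kappa, \tag{4}$$

and, if both additions were made, the edges $\{p_0,\pm q_0\}$.

These last two have differences $2a\mp2b$. They are not partners, since $2a$ and $2b$ have order three, so they are open. However, they cannot have level $s$. A partner of any of the three types would put a seventh vertex in the group generated by $a$ and $b$. That group has at most 36 elements, whereas seven vertices have 42 differences.

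Suppose an open edge exists. We exclude the three types in turn.

*Type J.* Let $\{a,-q\}$ be of type J and level $s$. Its partner is not $\{b,c\}$, since that gives $q=2b$ or $q=2c$, both collisions. By (3) and (4), its partner passes through $a$, so it is $\{a,q+2a\}$. By (2), only one such $q$ exists. The partner is therefore not of type J, and $c=2a+q$. Exchanging $X$ and $Y$ gives $c'=2a-q$. Since $c+c'=-2a$, we obtain $6a=0$ and $q=q_0$. But then $q$ is old.

*Type I.* Replacing $Y$ by $-Y$ exchanges $I$ with $J$ and $a$ with $b$. Neither (3) nor the preceding paragraph uses $\alpha<\beta$, so type I is excluded as well.

*Type 0.* Now some edge in (4) has level $s$ and a new spoke as its partner. The other edge listed at that level has no old partner available, so its partner is also a new spoke.

If $\{0,d\}\sim\{a,c'\}$, then $d=b-2a$, since $d+b=2a$ would be a collision. Thus $d-c=c'-(-b)$. Computing the level of this difference in $X$ and in $Y$ gives

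$$3\alpha+2\beta-2\kappa=\alpha+2\beta-\kappa,$$

so $\kappa=2\alpha$, which is impossible. Similarly, $\{0,d\}\sim\{-b,c'\}$ gives $d=a-2b$, then $d-c=a-c'$, and then the impossible $\kappa=2\beta$.

Hence no edge is open. It follows that $X=X_0$, $Y=Y_0$, and at most one addition was made. If $q_0$ was not added, then $\{a,c\}\sim\{a,c'\}$, which forces $4a=0$. Likewise $4b=0$ if $p_0$ was not added. Adding only $q_0$ would give $2(q_0-b)=6a-4b=0$, a collision. The same applies to $p_0$. So neither was added, and (1) holds.

**Pattern B.** Here $\kappa=0$, and we derive a contradiction. Take

$$X_0=\{0,a,b_+,b_-,c\},\qquad Y_0=\{0,a,-b_+,-b_-,c'\}.$$

Exchanging $X$ and $Y$ amounts to replacing $u$ by $-u$. We call this the *mirror* operation. Note that $2u\ne0$, because $u=b_+-a\in D$.

The old moved edges whose partners are not yet identified are

$$\{a,c\},\quad\{b_+,c\},\quad\{b_-,c\},\qquad\text{with differences}\qquad u+3a,\quad 2u+3a,\quad 2u+a,$$

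and their mirror images. Their levels are $2\alpha+\beta$, $\alpha+2\beta$ and $\alpha+2\beta$.

- If $6a\ne0$, the first edge and its image are open, and the others lie above $s$. Put $\theta=u-3a$.
- If $6a=0$, the first two edges are partners of their images. The third and its image are open, since $4u=0$ would give $2(b_+-c)=0$. Put $\theta=2u-a$.

In either case open edges exist, and an old open edge of $Y$ at level $s$ has difference $\pm\theta$. Its partner has a new vertex $v=v_0\pm\theta$, with $v_0\in\{0,a,b_+,b_-\}$. The possible values of $v$ are:

| $v_0$ | $v_0+\theta$, $6a\ne0$ | $v_0-\theta$, $6a\ne0$ | $v_0+\theta$, $6a=0$ | $v_0-\theta$, $6a=0$ |
|---|---|---|---|---|
| $0$ | $2b_--b_+$ | $2a-b_-$ | $b_++b_--a$ | $2c-a$ |
| $a$ | $b_--a$ | $-(c'-b_++b_-)$ † | $b_++b_-$ | $2c$ |
| $b_+$ | $2b_-$ | $4a$ | $2b_--c$ | $a-b_-$ |
| $b_-$ | $2c'$ † | $2a$ | $2b_+-c$ | $a-b_+$ |

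A new vertex of $X$ cannot lie in $X_0+X_0-X_0$, and the analogous statement holds for $Y$. This excludes every entry except $4a$. For the entries marked †, apply the statement in $Y$, using $-v\in Y$ in type J and $v\in Y$ in type I. Thus old open edges at level $s$ can occur only in the pairs

$$\{4a,b_+\}\sim\{a,c'\},\qquad \{a,c\}\sim\{4a,-b_-\}. \tag{5}$$

All four events in (2) are used up, so (3) and (5) exclude type J at level $s$. Since moved spokes are not partners, the set

$$P=\{p\in I\setminus\{a\}:\lambda(p)+\beta=s\}$$

is nonempty.

*We claim that $P$ is closed under $p\mapsto p^*=-2a-p$.* First, for $p,p'\in P$,

$$p'^*\in P\ \Longrightarrow\ p'-p\notin\{2b_+,2u\}. \tag{6}$$

Otherwise $p+p'^*$ equals $2c$ or $2(-b_+)$, a collision in $X$ or $Y$.

Next, the partner of $\{p,-b_+\}$ is not a spoke $\{0,d\}$, since that gives $d=p+b_+$ or $d+p=c+a$. It is therefore $\{p',b_\pm\}$ for some $p'\in P$. As $p'\neq-p$, this means

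$$p'\in\{p+2b_+,\ p+2u,\ p^*\}.$$

Let $P'=\{p\in P:p^*\notin P\}$. By (6), each $p\in P'$ has $p+2b_+$ or $p+2u$ in $P'$. Each of these nonzero differences occurs at most once in $X$. If $P'$ is nonempty, it therefore has exactly two elements, and $2b_+=-2u$. The mirror argument gives $2b_-=-2u$. Then $2b_+=2b_-$, a collision. The claim follows.

Now fix $p\in P$ and consider the partner of $\{p,-b_-\}$.

- It is not $\{p',b_-\}$ with $p'\in P$, because that edge has partner $\{p'^*,-b_+\}$.
- It is not $\{p',b_+\}$ with $p'\in P$. That gives either the collision $p+p'=2a$, or $p'-p=2u$, contrary to (6).
- It is not a spoke $\{0,d\}$. That forces $d=-p-b_-$, so $p^*-d=c'-a$. Comparing levels gives $2\lambda(p)+\beta=2\alpha+\beta$, contrary to (H1).

Only (5) remains. Hence $P=\{4a\}$ and $s=2\alpha+\beta$. Moreover $\lambda(4a)=2\alpha$, and $(4a)^*=4a$ gives $10a=0$.

Let $A=\{0,a,4a\}$. The nine ordered pairs in

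$$\mathcal N=(J_0\times A)\cup(A\times\{c\})$$

have the differences $u+na$, where $0\le n\le9$ and $n\ne4$. In particular, $a$ has order 10. The missing element $u+4a=c'-4a$ is the difference of a moved edge of $Y$ of level $3\alpha+\beta$. Write it as $v-v'$ with $v,v'\in X$.

By the minimality of $s$, every vertex of $X$ outside $A\cup J_0$ has level greater than $2\alpha$. If it is also outside $I$, its level is at least $\alpha+\beta$. The moved edge $\{v,v'\}$ must therefore have an endpoint in $A$ or in $J_0$.

Replace that endpoint by another element of the same set. The resulting pair has difference $u+na$ with $n\not\equiv4\pmod{10}$, so it belongs to $\mathcal N$. But $\mathcal N$ is closed under such replacements. Thus $(v,v')\in\mathcal N$, a contradiction. ∎

*Proof of Theorem 1.* The sets of Section 3.1 satisfy (H1)–(H3) with $\kappa=0$. In case (1), Condition 2 shows that the position coordinates of $2a$, $2b$ and $2a+2b$ are three distinct elements of order two. The circle has only one such element. Hence $X=Y$, and $w_l=R(t_l)/w_1$ for $l\ge2$ gives $x'=x$. ∎

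### 3.3 Discussion

**Comparison with [1].** The number of measurements is unchanged. The support may now fill the period, only two moduli need to be unrepeated, and the solution is proved unique.

**Comparison with [5].** For positive amplitudes, distinct pairwise products imply Condition 1. Condition 1 is much weaker, since it allows all $r^2-r$ peaks to share just four heights.

**Comparison with [2, 3].** Those results allow ties among the largest moduli but exclude wrap-around. Their hypotheses and ours are therefore complementary.

## 4. Extensions

### 4.1 Multi-dimensional Spikes

Let the positions lie in $\mathbb T^K$, and observe $y[\boldsymbol k]$ for $\boldsymbol k\in\{-m_{\rm c},\dots,m_{\rm c}-1\}^K$, where $m_{\rm c}\ge r^2-r+1$.

**Theorem 2.** *Let $x$ satisfy Conditions 1 and 2. An inequivalent signal $x'$ with at most $r$ spikes has the same measurements if and only if, up to equivalence and a common scale factor,*

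$$x=\delta_0+\rho\,\delta_a+\sigma\,\delta_b+\bar\rho\bar\sigma\,\delta_{-a-b},\qquad
x'=\delta_0+\rho\,\delta_a+\bar\sigma\,\delta_{-b}+\bar\rho\sigma\,\delta_{b-a}.$$

*Here $a,b\in\mathbb T^K$ generate a copy of $\mathbb Z_4\times\mathbb Z_4$, $1>|\rho|>|\sigma|>0$, and $\rho^2,\sigma^2$ are real.*

*Proof.* Among at most $2r^2-2r+1$ points of $\mathbb T^K$, any one can be isolated by a product of at most $2r^2-2r$ factors $e^{-j2\pi t^{(\nu)}}-\text{const}$, each involving a single coordinate $t^{(\nu)}$. The measurements therefore determine the autocorrelation. The rest of Section 3.1 is unchanged, and (1) gives the displayed form.

Conversely, both signals have the masses

$$\rho,\ \ \sigma,\ \ \rho\sigma,\ \ \rho\bar\sigma,\ \ \rho^2\sigma,\ \ \rho\sigma^2\qquad\text{at}\qquad a,\ \ b,\ \ a+b,\ \ a-b,\ \ 2a+b,\ \ a+2b$$

in their autocorrelations, and they have equal energy. An equivalence would fix their two strongest spikes and hence be the identity, but $b\ne-b$. ∎

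With only one dominant spike, there are exceptions of arbitrarily large size.

**Theorem 3.** *Let $n\ge1$ and $1>\rho\ge\sigma>0$. There are two inequivalent signals on $\mathbb T^{4n}$ with $9^n$ spikes that satisfy Condition 2 and have the same autocorrelation. Each has one amplitude equal to 1, and its other amplitudes are $\rho$ or $\sigma$.*

*Proof.* Let $F$ be the field with $9^n$ elements, in which $-1$ is a square. Embed the additive group $F^2$ in $\mathbb T^{4n}$. The points $g(z)=(z,z^2)$ form a collision-free set, because $z+z'$ and $z^2+z'^2$ determine $\{z,z'\}$.

Let $Q$ be the set of nonzero squares and $N$ the set of nonsquares. Define

$$x_\pm=\delta_0+\rho\sum_{z\in Q}\delta_{g(z)}+\sigma\sum_{y\in N}\delta_{\pm g(y)} .$$

Only the cross terms between $Q$ and $N$ need comparison. Take $z\in Q$ and $y\in N$, and put $d=z-y$. We compute in characteristic three.

- If $d\in Q$, then $T^2-dT-dy$ has the square discriminant $dz$. Its roots satisfy $g(z')+g(y')=g(z)-g(y)$.
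- If $d\in N$, then $T^2+dT+dz$ has the square discriminant $-dy$. Its roots satisfy $g(z')+g(y')=g(y)-g(z)$.

In both cases the product of the roots is a nonsquare, so we may take $z'\in Q$ and $y'\in N$. The $2|Q||N|$ distinct cross differences of $x_+$ thus all occur among the $2|Q||N|$ cross differences of $x_-$. The autocorrelations agree, and counting peaks shows that $x_-$ satisfies Condition 2.

An equivalence would fix the origin. It would then place a nonzero point and its negative in the support of $x_+$, which is a collision. ∎

The support of $x_-$ is the graph of $z^{(9^n+3)/2}$, a Frobenius twist of a Coulter–Matthews planar function [10].

### 4.2 Noisy Correlation Coefficients

Let $\|\cdot\|$ be the wrap-around maximum norm on $\mathbb T^K$, and let $\Delta,\gamma>0$. Call $x$ *$(\Delta,\gamma)$-separated* if its $r^2-r$ differences and $0$ are pairwise at least $\Delta$ apart, and

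$$|w_1|\ge e^{\gamma}|w_2|,\qquad |w_2|\ge e^{\gamma}|w_3|.$$

Suppose a spectral estimator returns an unlabeled list with one entry $(\tilde\tau,\tilde R)$ for each ordered pair $i\neq l$, where

$$\|\tilde\tau-(t_i-t_l)\|\le\epsilon\Delta,\qquad \tilde R=w_i\bar w_l\,e^{\zeta},\qquad|\zeta|\le\epsilon\gamma. \tag{7}$$

The errors may be adversarial. The mass $R(0)$ is not used, so an unknown constant background in $y[k]$ does not affect this stage.

Below, "the entry at $z$" means the entry within $\Delta/4$ of $z$, if there is one. Its value is $\tilde R(z)$, and $L(z)=-\log|\tilde R(z)|$. The algorithm combines the superposition test of crystallography [11] with backtracking on the most extreme unexplained difference, as in [12]. Here peaks are ordered by height, as in [1].

**Algorithm 1: Joint sorting of positions and amplitudes.** The input is the list together with $\Delta,\gamma,\epsilon$.

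1. Set $\tilde t_1=0$, and let $\tilde t_2$ be the position of a strongest entry. Mark the entries at $\pm\tilde t_2$.
2. For $k=3,\dots,r$:
   - Let $\tau$ be the position of a strongest unmarked entry.
   - Call $z\in\{\tau,-\tau\}$ *admissible* if there are unmarked entries at $z$ and $z-\tilde t_2$ and, when $k\ge4$, $|L(z-\tilde t_2)-L(z)-\tilde\alpha|\le\gamma/4$.
   - Branch over the admissible values, setting $\tilde t_k=z$. If $k=3$, set $\tilde\alpha=L(z-\tilde t_2)-L(z)$.
   - Mark the entries at $\pm(\tilde t_k-\tilde t_l)$ for all $l<k$.
   - Abandon a branch if no value is admissible, if an entry to be marked is missing or already marked, or if the branch forks for a fourth time.
3. Set $\tilde w_1=|\tilde R(\tilde t_2)\tilde R(\tilde t_3)/\tilde R(\tilde t_3-\tilde t_2)|^{1/2}$, and $\tilde w_l=\tilde R(\tilde t_l)/\tilde w_1$ for $l\ge2$.
4. Return any candidate that is $(\Delta/2,\gamma/2)$-separated and fits every entry to within $3\epsilon\Delta$ in position and $6\epsilon\gamma$ in log-modulus.

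**Theorem 4.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $x$ be $(\Delta,\gamma)$-separated, with $K=1$ or $r\neq4$, and let (7) hold with $\epsilon\le\epsilon_0$. Then Algorithm 1 returns a signal that, up to equivalence and relabeling, satisfies*

$$\|\tilde t_l-t_l\|\le\epsilon\Delta,\qquad \tilde w_l=w_le^{\zeta_l},\qquad |\zeta_l|\le\tfrac52\epsilon\gamma\qquad(1\le l\le r). \tag{8}$$

*For fixed $K$, it uses $O(r^2\log r)$ operations.*

We first make Proposition 1 robust.

**Lemma 2.** *There is an absolute constant $\eta>0$ with the following property. Let $x,x'$ be $(\Delta,\gamma)$-separated signals with $r$ spikes, where $K=1$ or $r\neq4$. Suppose a bijection $\pi$ between their ordered pairs matches differences to within $\eta\Delta$ and log-moduli of products to within $\eta\gamma$. Then $\pi$ is induced by a bijection of the spikes, possibly followed by reversal of all pairs.*

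*Proof.* Otherwise, take counterexamples indexed by $n$, with $\eta_n\to0$. All parameters, including $r$ and $K$, may vary with $n$. For $\eta_n<1/2$, the strongest pairs correspond under $\pi_n$. After shifting, reflecting and exchanging the signals, we may assume $t_1=t'_1=0$, $\pi_n(2,1)=(2,1)$ and $|w_1|\ge|w'_1|$.

Fix a nonprincipal ultrafilter, and say "most $n$" for a set of indices belonging to it. Define

$$G=\prod_n\mathbb T^{K_n}\Big/\{(g_n):\lim\|g_n\|/\Delta_n=0\},\qquad \Lambda=\mathbb R^{\mathbb N}\Big/\{(s_n):\lim s_n/\gamma_n=0\},$$

with limits along the ultrafilter. Then $\Lambda$ is a totally ordered abelian group. Let $X,Y\subset G$ be the images of all sequences of spike positions of $x_n$ and of $x'_n$.

By separation, two differences from $X$ agree in $G$ exactly when they agree for most $n$, and likewise for $Y$. Thus $X$ and $Y$ are collision-free. They have the same differences, and partners are given by $\pi_n$ for most $n$.

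Define $\lambda$ and $\kappa$ by the sequences $\log(|w_1|^2/|w_iw_l|)$ and $2\log|w_1/w'_1|$. The errors vanish in $\Lambda$, while the gaps $\gamma_n$ do not. This gives (H1), (H2) and $0\le\kappa<\alpha$.

A vertex lies in $I$, respectively $J$, exactly when for most $n$ its pair $(l,1)$ is sent to a pair $(l',1)$, respectively $(1,l')$. The moved edges therefore form an ultraproduct of finite sets, and this remains true after finitely many are deleted. Choosing a lowest edge for each $n$ proves (H3).

Apply Proposition 1. Case (1) forces $r_n=4$, and hence $K_n=1$, for most $n$. Then $G$ has at most one element of order two, whereas (1) requires three. So $X=Y$.

It follows that, for most $n$, every pair $(l,1)$ is sent to a pair $(\phi(l),1)$. Otherwise, choosing an offending $l$ for each $n$ would give an element of $X\setminus Y$. Now $t_i-t_l$ is within $2\eta_n\Delta_n$ of $t'_{\phi(i)}-t'_{\phi(l)}$. Once $3\eta_n<1$, separation gives $\pi_n(i,l)=(\phi(i),\phi(l))$, where $\phi(1)=1$. This contradicts the choice of counterexamples. ∎

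*Proof of Theorem 4.* Take $\epsilon_0=\min\{1/100,\eta/14\}$, and write $\mu_l=-\log|w_l|$. Up to equivalence, $t_1=0$, $w_1>0$, and the first entry selected belongs to the pair $(2,1)$.

*The correct branch survives.* Suppose a branch has found a set $O\supseteq\{1,2\}$ of spikes, each to within $\epsilon\Delta$, and has marked exactly their pairs. For any $l\notin O$, the pair $\{1,l\}$ exceeds every other pair through $l$ by at least $\gamma$ in log-modulus. The strongest unmarked entry therefore belongs to a pair $\{1,h\}$, where $h\notin O$ and $\mu_h\le\mu_l+2\epsilon\gamma$ for all $l\notin O$.

The correct sign is admissible, since its test has error at most $4\epsilon\gamma$.

Suppose the wrong sign is also admissible at a step $k\ge4$. The entry found near $-t_h-t_2$ belongs to a pair $\{i,l\}$ with $l\notin O$, and

$$\mu_i+\mu_l\le\mu_2+\mu_h+\gamma/4+4\epsilon\gamma .$$

Hence $\mu_i<\mu_2+\gamma$, so $i\in\{1,2\}$. With error less than $\Delta/2$, one of the following holds:

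$$t_l-t_h\approx t_2,\qquad t_l\approx-t_h,\qquad t_l-t_h\approx2t_2,\qquad t_l+t_h\approx-t_2 .$$

Separation excludes the first two. The third determines $(l,h)$ uniquely. The fourth determines $\{l,h\}$, and it can occur only when the first of these spikes is processed, because $l\notin O$. Including the step $k=3$, the correct branch forks at most three times.

On this branch, Step 3 estimates $\log w_1$ to within $\frac32\epsilon\gamma$, and (8) follows. These bounds imply that the candidate passes Step 4.

*Every accepted candidate is correct.* Its pairs match those of $x$ to within $4\epsilon\Delta$ and $7\epsilon\gamma$. Lemma 2, applied with $(\Delta/2,\gamma/2)$, shows that its labels are correct up to relabeling and reversal. The same estimates then give (8).

*Complexity.* There are at most eight branches, each making $O(r^2)$ look-ups. After sorting the entries by height and by cells of a grid of mesh comparable to $\Delta$, each look-up costs $O(\log r)$ for fixed $K$. ∎

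## 5. Numerical Example

The following instance can be checked by hand. Take positions $(0,1,3,9)/13$ and amplitudes $(8,4,2,1)$. The support fits in no half circle, and $w_1w_4=w_2w_3$, so the guarantees of [1–3, 5] do not apply. In units of $1/13$, the peaks are:

| position | $\pm1$ | $\pm3$ | $\pm2$ | $\pm4$ | $\pm5$ | $\pm6$ |
|---|---|---|---|---|---|---|
| height | 32 | 16 | 8 | 8 | 4 | 2 |

Algorithm 1 takes $\tilde t_2=1$ and forks at $\tilde t_3=\pm3$. On the branch $-3$, the next candidates $\pm2$ require entries at $1$ or $-3$, which are already marked. On the branch $3$, the only admissible continuation is $-4\equiv9$. Step 3 gives $\tilde w_1=\sqrt{32\cdot16/8}=8$ and recovers all amplitudes exactly.

The same support shows that the noise tolerance must scale with $\gamma$. Place the amplitudes $(e^{2\gamma},e^{\gamma},1,1)$ on each of the two sets from the Introduction. Both signals are $(1/13,\gamma)$-separated. Yet the list whose values all equal $e^{3\gamma/2}$ fits both, with exact positions and log-errors at most $3\gamma/2$.

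## 6. Conclusion and Future Work

For spikes with distinct differences, two unrepeated leading moduli replace the half-period guard band. Uniqueness holds for every such signal on the circle, and in higher dimensions it fails only for one explicit family of four-spike signals. Sorting positions and amplitudes together makes the labeling step stable, uniformly in the number of spikes, in time nearly linear in the number of peaks.

Three matters remain open. The constant $\epsilon_0$ comes from a compactness argument, and we have not computed it. Theorem 4 concerns the labeling step, so a guarantee from noisy magnitudes also requires a spectral estimator that achieves (7). Finally, the examples of Theorem 3 begin in dimension four, and we do not know whether one dominant spike suffices on the circle.
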